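# A nearly Monte Carlo rate in every fixed dimension for Markovian backward stochastic differential equations with Lipschitz, possibly degenerate, data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider backward stochastic differential equations with a Lipschitz terminal condition and a driver that is Lipschitz in $(X,Y,Z)$. The forward process $X$ is a jump-diffusion in $\mathbb R^d$ with Lipschitz coefficients whose Euler increments can be simulated. No non-degeneracy or differentiability is assumed. In this generality, the known cost bounds have an exponent that grows linearly with $d$. We prove that, for every fixed $d$ and $\delta>0$, the value $Y_0$ can be computed with root mean square error $\varepsilon$ at expected cost $O(\varepsilon^{-2-\delta})$. The same holds for $(Y_t,Z_t)$ at a uniformly distributed time. The constant depends on $d$ and $\delta$ and is very large. The main tool is a substitute for the Bismut weight, computed by sampling paths that end at exactly the same point.

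*Keywords:* backward stochastic differential equations; complexity; degenerate diffusions; multilevel Picard iteration

## 1. Introduction

Let $W$ be a $q$-dimensional Brownian motion and $X$ a jump-diffusion in $\mathbb R^d$. We study the cost of solving the generalized backward stochastic differential equation (GBSDE)
$$-dY_t=f(t,X_t,Y_t,Z_t)\,dt-Z_t\,dW_t-dL_t,\qquad Y_T=\phi(X_T),\tag{1}$$
where $L$ is a martingale orthogonal to $W$.

Lemor, Gobet and Warin (2006) analysed a regression scheme for (1) that needs only Lipschitz data and no non-degeneracy of $X$. Their bound on the cost of a root mean square error $\varepsilon$ is of order $\varepsilon^{-8-4d}$. We ask whether an exponent growing with $d$ is the price of this generality. For pointwise evaluation, we show that it is not.

### 1.1. Applications

Degeneracy and non-smooth drivers often occur together. For an Asian option with different borrowing and lending rates (the model of Bergman 1995), the state contains a running integral that carries no noise of its own, and the driver has a kink in $Z$. The same two features arise in drift control when only some coordinates are exposed to the noise and to the control. See El Karoui *et al.* (1997) and Barles *et al.* (1997) for the general theory.

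### 1.2. Where colliding paths come in

Regression methods approximate functions on $\mathbb R^d$. Their exponents have been reduced by Gobet and Lemor (2006), Gobet and Turkedjiev (2016) and Bender and Meyer (2023), but still grow with $d$ at fixed smoothness.

Multilevel Picard methods (E *et al.* 2019) evaluate the solution only at sampled points. They reach the cost $\varepsilon^{-2-\delta}$ for drivers independent of $Z$ (Hutzenthaler *et al.* 2021; Hutzenthaler and Nguyen 2022). When $f$ depends on $Z$, they need an integration-by-parts weight. Such a weight is available for Brownian motion (Hutzenthaler *et al.* 2022; see also Beretti *et al.* 2026) and for smooth uniformly elliptic diffusions (Neufeld *et al.* 2023). Under Lipschitz assumptions alone, the available weight is $\Delta W/h$, where $h$ is the time step. Its variance $1/h$ is paid again at every iteration.

This weight can be replaced by its conditional expectation given the endpoint of the path. An endpoint known to precision $\varepsilon$ carries only $O(d\log(1/\varepsilon))$ bits, so the conditional weight is small on average over time. To compute it, however, we need many paths with the same endpoint. Rejection sampling would cost about $\varepsilon^{-d}$.

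### 1.3. Our contributions

We construct such paths at a cost nearly linear in their length, using only the Lipschitz property of the flow. Endpoints are brought together through a bounded number of successively finer lattices. The construction can fail. We prove that it fails at few starting times, because the noise of an interval where it fails can be used to steer paths started earlier. We then combine attempts on different time scales into an exactly unbiased weight and use it in a multilevel Picard scheme.

To our knowledge, the resulting exponent $2+\delta$ is the first dimension-independent exponent for $Z$-dependent drivers under these assumptions.

Several ingredients come from elsewhere:

- The entropy bound is a high-probability version of the relation between entropy and drift (Föllmer 1985; Amendinger *et al.* 1998).
- Producing collisions in stages is inspired by Wagner (2002), Blum *et al.* (2003) and Joux (2004).
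- Hiding a given path among simulated ones is a device of Andrieu *et al.* (2010), and we use a slice variable as in Neal (2003).
- The outer iteration combines Bender and Denk (2007), Giles (2008) and E *et al.* (2019).

### 1.4. Organization of this paper

Section 2 contains the model, the algorithm, the main result and a comparison of complexities. Section 3 contains the proofs. The result is asymptotic, and we report no numerical tests.

## 2. The algorithm

### 2.1. Model

Let $\mu$ be a Poisson random measure, independent of $W$, with compensator $dt\,\lambda(de)$ and $\int(1\wedge|e|^2)\lambda(de)<\infty$. Write $\tilde\mu$ for the compensated measure, and let
$$X_t=x_0+\int_0^tb(s,X_s)ds+\int_0^t\sigma(s,X_s)dW_s+\int_0^t\!\!\int\beta(s,X_{s-},e)\tilde\mu(ds,de).$$

**Assumption 1.** *The functions $b$ and $\sigma$ are Lipschitz in $(t,x)$. The function $\beta(\cdot,\cdot,e)$ is bounded by $C(1\wedge|e|)$ and has Lipschitz constant at most $C(1\wedge|e|)$.*

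**Assumption 2.** *The function $\phi$ is Lipschitz. The driver $f$ is measurable and Lipschitz in $(x,y,z)$ uniformly in $t$, and $f(\cdot,0,0,0)$ is bounded.*

These follow from the assumptions of Lemor *et al.* (2006). We count as one operation an elementary operation on real numbers, a draw from a standard scalar distribution, or an evaluation of $b,\sigma,f$ or $\phi$.

**Assumption 3.** *For $t<t'$, one can draw at unit cost a sample of the jump noise on $(t,t']$ from which $\int_t^{t'}\!\int\beta(t_0,x,e)\tilde\mu(ds,de)$ can be evaluated at unit cost for any $(t_0,x)$.*

This assumption is void for diffusions. It holds if $\beta=\beta_0(t,x)\beta_1(e)$ and the increments of the corresponding Lévy process can be simulated.

### 2.2. Notation

#### 2.2.1. Normalization

An affine time change, which multiplies $Z$ by a constant, moves the problem to $[1/4,1/2]$. We extend it to $[0,1]$ by setting $b=\sigma=\beta=0$ outside $[1/4,1/2)$. We take the driver equal to $0$ on $[0,1/4)$ and to $2\phi(x)$ on $[1/2,1]$, and the terminal value equal to $0$. The solution on $[1/4,1/2]$ is unchanged, and $Y_t=Y_0$ for $t\le1/4$. We use this form from now on.

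#### 2.2.2. Parameters

Fix $\eta\le1/10$ with $1/\eta$ an integer. Let $N$ be such that $N^\eta$ is a power of two. Put
$$d_*=2d/\eta,\qquad\zeta=\eta^3/10,\qquad J=\lceil5d_*/\zeta\rceil,\qquad s_0=\lceil68J/\zeta\rceil,$$
$$\gamma=\eta\log N,\quad r_j=N^{1-j\zeta/d_*},\quad R=N^{\zeta/J},\quad Q=\lceil N^\zeta\rceil,\quad M=\lceil N^{\eta+\eta^2}\rceil.$$
Thus $r_0=N$ and $N^{-5}\le r_J\le N^{-4}$.

Choose powers of two $p_{J+1},\dots,p_1$, in this order and independently of $N$, so that
$$P_j^{\zeta}\ge(J+1)s_0P_{j+1},\qquad\text{where }P_j=p_j\cdots p_{J+1},\quad P_{J+2}=1.\tag{2}$$
Write $P=P_1$.

#### 2.2.3. Euler schemes

For $1\le l\le1/\eta$, let $X^l$ be the continuous-time Euler scheme with step $h_l=N^{-l\eta}$, with an additional term $N^{-1}dB^l$ in its equation. The $B^l$ are new independent Brownian motions in $\mathbb R^d$, which we add to the filtration. Let $\bar X^l_t$ be the value of $X^l$ at its last grid point not after $t$. Then
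$$S^l=(X^i,\bar X^i)_{i\le l}$$
is a Markov process of dimension at most $d_*$. We call $(X^i)_{i\le l}$ its *position*.

When $l$ is fixed, we write $S$, $h$ and $B=(B^i)_{i\le l}$. The *noise* on an interval consists of the increments of $(W,B,\mu)$ there. The flow of $S$ is $\Phi_{t,t'}(x,\omega)$, or $\Phi_I(x,\omega)$ over an interval $I$. One evaluation costs $O(1+(t'-t)/h)$.

Dyadic intervals $I=[I^-,I^+)$ always have length at least $h$. For $t\in I$, the state $S_{I^+}$ is determined by $S_t$ and the position at $I^+$. Indeed, each grid either contains $I^+$ or has no point in $(t,I^+]$. The increment of $B$ over the last step enters this position additively.

#### 2.2.4. Windows

A *window* is a dyadic interval $V$ with $|V|\ge Ph$. It is the root, of height $J+1$, of a tree in which each node of height $j$ is cut into $p_j$ equal children. The nodes of height $0$ are its $P$ *leaves*.

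#### 2.2.5. Constants

Constants $C$ depend only on $\eta,d,q,T,x_0$, the bounds in Assumptions 1 and 2, the values of the data at the origin, and $\int(1\wedge|e|^2)\lambda(de)$. We always suppose that $N$ exceeds such a constant.

### 2.3. Description of the algorithm

The level $l$ is fixed until Section 2.3.4. Every call of a procedure uses new independent randomness.

#### 2.3.1. Records and transports

Let $I$ be a leaf and let $T_j$ be the right end of its ancestor of height $j$, so that $T_0=I^+$.

A *record* $c$ of height $j\le J$ is built from a state $x$ at $T_0$ and a given noise on $(T_0,T_j]$. The construction may fail. A record has a *centre* $y(c)$ and a *transport*. The transport takes any state at $T_0$ and either rejects it or returns a noise on $(T_0,T_j]$. Its purpose is to steer that state near the centre.

A *run* of $c$ from $(t,x)$, with $t\in I$, moves $x$ to $T_0$ with fresh noise and then applies the transport. The run is *accepted* if the transport does not reject.

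At height $0$ the record is empty, its centre is $0$, and its transport always accepts. Suppose that height $j-1$ has been defined.

**Listing step.** This takes a node $w$ of height $j-1$, a point $y$ and a given noise on $w$. It returns a list of $Q$ noises on $w$ and a new point. Choose uniformly among the leaves of $w$ and the symbol "none".

- For "none", return $Q$ copies of the given noise and the image of $y$ under this noise.
- For a leaf $I'$, let $\tilde S$ be the trajectory started from $y$ at $w^-$ and driven by the given noise. Build a record of height $j-1$ for $I'$ from $\tilde S_{I'^+}$. Make $\lceil QR^{2J+2}\rceil$ runs of it from $(I'^-,\tilde S_{I'^-})$. Take the first $Q-1$ accepted runs, each preceded by the given noise before $I'$, and insert the given noise among them at a uniform rank. Return this list and the centre of the record.

The step fails if that record fails or too few runs are accepted.

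**Record of height $j$.** A failure in any of the following steps makes the construction fail.

1. Build a record $c'$ of height $j-1$ for $I$, and put $y_0=y(c')$.
2. Let $w_1,\dots,w_k$ be the nodes of height $j-1$ that fill $[T_{j-1},T_j)$; possibly $k=0$. Apply the listing step successively to $(w_i,y_{i-1})$, obtaining lists $\mathcal L_i$ and points $y_i$.
3. Let $[\cdot]$ denote rounding to the cubic lattice of mesh $r_j$. A lattice point $z_0$ and a tuple $a\in\{1,\dots,Q\}^k$ define a lattice path
$$z_i=[\Phi_{w_i}(z_{i-1},\mathcal L_i(a_i))].$$
It is *admissible* if $|z_i-y_i|\le r_{j-2}$ for $0\le i\le k$. Let $n(z,y)$ be the number of tuples giving an admissible path from $z$ to $y$.
4. Let $x'$ be the image of $x$ at $T_{j-1}$ under the given noise. Draw the *entry point* $z=[x'+r_j\xi]$, where $\xi$ has independent standard Cauchy coordinates. Follow the lattice path from $z$ with the given noises, and fail if it is not admissible. Call its endpoint $y$, and put $u=\lfloor\log_2n(z,y)\rfloor$.

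The record is $c=(c',(\mathcal L_i,y_i)_{i\le k},y,u)$, with centre $y$.

**Transport of $c$.** Apply the transport of $c'$. From the state reached, draw an entry point $z$ as in step 4. Reject unless $\lfloor\log_2n(z,y)\rfloor=u$. In that case, accept with probability $n(z,y)2^{-u-1}$ and append the noises of a tuple chosen uniformly among those counted by $n(z,y)$.

#### 2.3.2. Trials

Consider a path started from $(t,x)$, a window $V\ni t$, and its leaf $I\ni t$. A *trial* on $V$ fails if $T_J=V^+$. Otherwise it proceeds as follows.

Build a record $c$ of height $J$ from $S_{I^+}$ and the noise of the path. Let $\Delta$ be the increment of $B$ over the last step of $V$, and draw $\tau$ uniformly in $(0,e^{-|\Delta|^2/2h})$.

Make $\lceil MR^{2J+2}\rceil$ runs of $c$ from $(t,x)$. Extend each accepted run with the noise of the given path, replacing $\Delta$ by the unique $\Delta'$ for which the state at $V^+$ equals $S_{V^+}$. (The Brownian bridge of $B$ on that step is left unchanged.) Keep the run if $e^{-|\Delta'|^2/2h}\ge\tau$.

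The trial *succeeds* if the record is built and at least $M$ runs are kept. The first $M$ are the *companions* of the path. They coincide with it from $V^+$ onwards.

#### 2.3.3. Weights

Consider a path on $[t,s]$. Let $t^+$ be the first grid point strictly after $t$, let $t_1=s\wedge t^+$, and put
$$G_t=\frac{W_{t_1}-W_t}{\sqrt{t_1-t}},\qquad m^0=\frac{G_t}{\sqrt h},\qquad\kappa(t,s)=\sqrt{\frac h{t_1-t}}.$$

For dyadic $V\ni t$ with $V^+\le s$, we define a randomized function $m_V$ of the path. If $|V|=h$, then $m_V=m^0$. Otherwise, let $V'\ni t$ be the dyadic interval of length $\max(h,N^{-\eta}|V|)$. List the dyadic intervals that contain $t$, lie in $V$ and have length at least $P|V'|$. Order them by decreasing length and repeat each $\lceil N^{2\zeta}\rceil$ times. This gives windows $V_1,\dots,V_k$, possibly with $k=0$.

For any path, let $\chi_i$ be the indicator that new trials on $V_1,\dots,V_{i-1}$ all fail. Make a trial on each $V_i$. Set $A_i=0$ if it fails. If it succeeds, let $A_i$ be the average of $\chi_im_{V'}$ over the companions. Finally, set
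$$m_V=\sum_{i=1}^kA_i+\chi_{k+1}m_{V'},\tag{3}$$
where the last term is evaluated on the given path.

If $s<t^+$, put $m(t,s)=m^0$. Otherwise put $m(t,s)=m_V$, where $V$ is the largest dyadic interval with $t\in V$, $V^+\le s$ and $|V|\le1/\gamma$.

#### 2.3.4. Iteration

Let $g(s,\cdot)$ be a bounded, possibly randomized, function of the state of level $l$, and let $K\ge1$. Given $(t,x)$, draw a Poisson process on $(t,1]$ with intensity $KN^\eta\kappa(t,s)\,ds$. For each point $s$, simulate a path from $(t,x)$ and its weight $m=m(t,s)$. Retain the point with probability $\min\{1,N^{-\eta}(1+|m|)\}$. Set
$$\mathcal A^{l,K}g(t,x)=\sum_{s\text{ retained}}\frac{(\kappa(t,s)^{-1},\,m)}{K\min\{N^\eta,1+|m|\}}\;g(s,S^l_s)\ \in\mathbb R^{1+q}.$$
The function $g$ is evaluated only at retained points.

Let $n_0=\lfloor\log_2\gamma\rfloor$, and let $l(j)$ be the least $l\ge1$ with $h_l\le2^{-j}$. With $F_{-1}=0$, define for $0\le n\le\log_2N$
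$$U_n=\sum_{j=0}^{n-n_0}\mathcal A^{l(j),\,2^{n-j}}(F_j-F_{j-1}),\qquad F_j(s,x)=\big[f(s,x^{l(j)},U_j(s,x))\big]_N.\tag{4}$$
Here an empty sum is zero, $[\cdot]_N$ is truncation to $[-N,N]$, and $x^l$ is the coordinate corresponding to $X^l$. By induction, $F_j$ uses only the state of level $l(j)$.

The output $\hat U(t,x)$ is $U_{\log_2N}(t,x)$, except that the computation is stopped and returns $0$ after $N^6$ operations.

### 2.4. Main convergence results

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $S=S^{1/\eta}$, and let $\mathcal C(t,x)$ be the number of operations used by $\hat U(t,x)$. For $N$ large enough,*
$$\int_0^1\mathbb E|\hat U(t,S_t)-(Y_t,Z_t)|^2dt\le CN^{-1+4\eta},\qquad\int_0^1\mathbb E\,\mathcal C(t,S_t)\,dt\le CN^{1+10\eta}.$$

Simulating $S_t$ costs $O(N)$. Taking $t$ uniform on $[0,1/4]$ and $\eta$ small gives the following.

**Corollary 1.** *Under Assumptions 1–3, for every $\delta>0$ there is a constant $C$, depending on $\delta$, the dimensions and the bounds on the data, with the following property. For every $\varepsilon\in(0,1)$, one can compute $\hat Y_0$ with $\mathbb E|\hat Y_0-Y_0|^2\le\varepsilon^2$ at expected cost at most $C\varepsilon^{-2-\delta}$.*

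**Remark 1.** No exponent below $2$ is valid in all dimensions. For $f=0$ and $X=W$, the problem contains the integration of Lipschitz functions on a cube. With $n$ evaluations on average, its worst-case randomized error is at least $c\,n^{-1/2-1/d}$ (Bakhvalov 1959; Novak 1988). The exponent is therefore at least $2d/(d+2)$.

### 2.5. Accuracy and complexity of the algorithm

**Table 1.** Cost of a root mean square error $\varepsilon$ in fixed dimension. The first two rows neglect localization and logarithms.

| Method | Additional restrictions | Cost |
|---|---|---|
| Lemor *et al.* (2006) | | $\varepsilon^{-8-4d}$ |
| Gobet and Lemor (2006) | | $\varepsilon^{-8-2d}$ |
| Hutzenthaler and Nguyen (2022) | $f=f(y)$, $C^2$ data, no jumps | $\varepsilon^{-2-\delta}$ |
| Neufeld *et al.* (2023) | uniform ellipticity, $C^3$ coefficients, no jumps | $\varepsilon^{-4-\delta}$ |
| Corollary 1 | | $\varepsilon^{-2-\delta}$ |

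The table compares exponents only. Regression methods return whole functions, whereas we return one value. The third and fourth results have constants polynomial in $d$ under their hypotheses. Ours does not: because of (2), our constants are far too large for practical use.

## 3. Proof of Theorem 1

We first deduce the theorem from an estimate on the weights (Proposition 1). That estimate rests on the analysis of trials (Proposition 2) and on an entropy bound (Proposition 3).

We use the standard consequences of the Burkholder–Davis–Gundy and Gronwall inequalities. The process $X$ has moments of all orders, $\sup_t\mathbb E|X^l_t-X_t|^2\le Ch_l$, and for all $p\ge2$,
$$\mathbb E\sup_{t'}|\Phi_{t,t'}(0)|^p\le C_p,\qquad\mathbb E\sup_{t'}|\Phi_{t,t'}(x)-\Phi_{t,t'}(x')|^p\le C_p|x-x'|^p.\tag{5}$$

We also have, almost everywhere,
$$|Y_t|+|Z_t|\le C(1+|X_t|).\tag{6}$$
Indeed, by the usual stability estimate, $Y_t$ is a uniformly Lipschitz function of $X_t$. With $g^*_t=f(t,X_t,Y_t,Z_t)$, it follows that
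$$\mathbb E_t\!\int_t^{t'}\!|Z_r|^2dr\le\operatorname{Var}_t\Big(Y_{t'}+\int_t^{t'}\!g_r^*dr\Big)\le C(t'-t)\Big(1+|X_t|^2+\mathbb E_t\!\int_t^{t'}\!|g_r^*|^2dr\Big).$$
Divide by $t'-t$ and let $t'\downarrow t$.

### 3.1. Extra notation for the proofs

A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. For $\theta\in[0,1)$, put $\mathbb T=\{(k+\theta)h:0\le k<1/h\}$. We write $\mathbb E_{t,x}$ for expectation when the path starts from $(t,x)$.

For a process $g$, let $\|g\|^2=\int_0^1e^{\gamma t}\mathbb E|g_t|^2dt$. Functions of the state are evaluated along $S$, and the expectation includes their internal randomness.

Let $\mathcal Ag$ be the pair formed by $\mathbb E_t\int_t^1g_sds$ and the $W$-integrand of its martingale part. Then $(Y,Z)=\mathcal Ag^*$. For $(y,z)=\mathcal Ag$, Itô's formula gives $\gamma\|y\|^2+\|z\|^2\le2\|y\|\|g\|$. Hence, for $\gamma\ge2$,
$$\|\mathcal Ag\|^2\le2\gamma^{-1}\|g\|^2.\tag{7}$$

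### 3.2. Propagation of the error

**Proposition 1.** *At every level, $m=m(t,s)$ has the following properties.*

*(a) It can be computed with at most $N^{5\eta}/h$ operations.*

*(b) For bounded measurable $\psi$, $\mathbb E_{t,x}[m\,\psi(S_s)]=\mathbb E_{t,x}[m^0\psi(S_s)]$.*

*(c) For every $s$ and measurable $\psi$ with $0\le\psi\le N^6$,*
$$\int_0^se^{-\gamma(s-t)}\kappa(t,s)\,\mathbb E\big[(1+|m|+N^{-\eta}|m|^2)\psi(S_s)\big]dt\le C\,\mathbb E\psi(S_s)+N^{-2}.$$

**Proof of Theorem 1.** *Mean and variance of the sampler.* On the cell ending at $t_1$, the variable $\psi(S_s)$ depends on $W$ only through its total increment. The Brownian bridge formula gives, for $t<t'<t_1$,
$$\mathbb E_t[\psi(S_s)(W_{t'}-W_t)]=(t'-t)\,\kappa\,\mathbb E_t[m^0\psi(S_s)].$$
Letting $t'\downarrow t$ shows that the $W$-integrand of $\psi(S_s)$ is $\kappa\mathbb E_t[m^0\psi(S_s)]$ for almost every $t$. By (b) and Fubini's theorem, $\mathcal A^{l,K}g$ has conditional mean $\mathcal A\bar g$, where $\bar g$ averages $g$ over its internal randomness.

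The variance of the compound Poisson sum is
$$\frac1K\int_t^1\kappa\,\mathbb E_{t,x}\Big[\frac{\kappa^{-2}+|m|^2}{\min\{N^\eta,1+|m|\}}\,g(s,S_s)^2\Big]ds.$$
Since $\kappa\ge1$, the fraction is at most $2(1+|m|+N^{-\eta}|m|^2)$. For $|g|\le2N$, (c) yields
$$\|\mathcal A^{l,K}g-\mathcal A\bar g\|^2\le CK^{-1}(\|g\|^2+e^\gamma N^{-2}).\tag{8}$$

*A recursion.* Suppose that $u_n\le A+C\sum_{j=0}^{n-n_0}u_j$ for $0\le n\le\log_2N$. Since $n_0\to\infty$, we have $C2^{-\eta n_0}\le(1-2^{-\eta})/2$ for large $N$. Induction then gives
$$u_n\le2A\,2^{\eta n}.\tag{9}$$

*Error.* Put $e_n=\|U_n-(Y,Z)\|$ and $d_j=\|F_j-g^*\|$. The Euler estimate and (6) give
$$d_{-1}\le Ce^{\gamma/2},\qquad d_j\le Ce_j+Ce^{\gamma/2}2^{-j/2}.$$
For $n<n_0$, (7) gives $e_n\le Ce^{\gamma/2}2^{-n/2}$. For $n\ge n_0$, the means in (4) telescope, so (7) and (8) give
$$e_n\le C2^{-n_0/2}d_{n-n_0}+C\sum_{j=0}^{n-n_0}2^{-(n-j)/2}\big(d_j+d_{j-1}+e^{\gamma/2}N^{-1}\big).$$
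Thus (9) applies to $u_n=e^{-\gamma/2}2^{n/2}e_n$ with $A=C\log N$. As $e^\gamma=N^\eta$, we obtain $e_{\log_2N}^2\le CN^{-1+4\eta}$.

*Cost.* Let $c_n(t,x)$ be the expectation of the minimum of $N^6$ and the cost of $U_n(t,x)$. Put
$$v_n=e^{-\gamma}2^{-n}\int_0^1e^{\gamma t}\,\mathbb Ec_n(t,S_t)\,dt.$$
We have $\int_0^s\kappa\,dt\le4$ and $1/h_{l(j)}\le2^jN^\eta$. By (a), the paths and weights of each term in (4) contribute at most $CN^{7\eta}$ to $v_n$.

Recursive calls occur only at retained points, whose intensity is at most $2^{n-j}\kappa(1+|m|)$. The map $a\mapsto a\wedge N^6$ is subadditive. Applying (c) to $c_j(s,\cdot)$ and $c_{j-1}(s,\cdot)$ therefore gives
$$v_n\le CN^{7\eta}\log N+C\sum_{j=0}^{n-n_0}v_j.$$
Now (9) proves the cost bound.

Finally, by Markov's inequality, the computation is stopped on a set of $dt\otimes\mathbb P$-measure at most $CN^{-4}$. By (6) and the Cauchy–Schwarz inequality, this adds at most $CN^{-2}$ to the squared error. □

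### 3.3. Estimates on the weights

**Proposition 2.** *Consider a trial on $V$ from $(t,x)$, and let $I$ be the leaf containing $t$.*

*(a) The trial costs at most $CMN^{7\zeta}|V|/h$.*

*(b) Let $\mathcal G$ be generated by the success indicator and, on success, by $c$, $\tau$, $S_{V^+}$ and the noise after $T_J$ apart from $\Delta$. On success, the path and its companions are independent and identically distributed given $\mathcal G$. For fixed $(t,x)$, the law of the data generating $\mathcal G$, given the path, depends only on $S_{I^+}$ and the noise after $I^+$.*

*(c) Fix $\theta$ and consider the path started at time $0$. Outside an event of probability $N^{-30}$, every window $V$ has a family of nodes other than $V$, called critical, such that*
$$\sum_{w\text{ critical}}|w|^\zeta\le|V|^\zeta.\tag{10}$$
*For $t\in\mathbb T\cap V$ outside these nodes, the trial from $(t,S_t)$ succeeds with probability at least $N^{-\zeta}$ given the path.*

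For dyadic $I\ni t$, let $\bar m_I=\mathbb E[m^0\mid S_t,S_{I^+}]$, where $m^0$ is defined with $t_1=t^+$.

**Proposition 3.** *Fix $\theta$. Outside an event of probability $N^{-30}$, we have $|G_t|\le\log N$ for all $t\in\mathbb T$, and for all dyadic $I$,*
$$\sum_{t\in\mathbb T\cap I}h|\bar m_I|\le C\sqrt{|I|\log N}+C\sqrt h\log^2N,\qquad\sum_{t\in\mathbb T\cap I}h|\bar m_I|^2\le C\log^3N.$$

**Proof of Proposition 1.** *Cost.* In (3) we have $k+1\le N^{3\zeta}$. One call makes at most $kM+1$ recursive calls and $k(kM+2)$ trials. The depth is at most $l\le1/\eta$, and at depth $i$ we have $|V|/h\le N^{(l-i)\eta}$. By Proposition 2(a), the total cost is at most
$$C\sum_{i=0}^lN^{i(\eta+\eta^2+4\zeta)}\,N^{2\eta+2\eta^2+14\zeta}\,N^{(l-i)\eta}\le N^{5\eta}/h.$$

*Unbiasedness.* Fix $(t,x)$. Call a variable *$r$-future* if it is a function of $S_r$ and the noise after $r$. We prove by induction that
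$$\mathbb E_{t,x}[m_V\Psi]=\mathbb E_{t,x}[m^0\Psi]\quad\text{for every bounded $V^+$-future }\Psi.\tag{11}$$

Let $I_i$ be the leaf of $V_i$ containing $t$. These leaves decrease with $i$ and contain $V'$. Let $\pi_i$ be the success probability on $V_i$ given the path, and put
$$\bar\chi_i=\prod_{i'<i}(1-\pi_{i'}),\qquad\alpha_i=\pi_i\bar\chi_i,\qquad\alpha_\infty=\bar\chi_{k+1}.$$
Then $\sum_i\alpha_i+\alpha_\infty=1$. The variables $\pi_i$ and $\bar\chi_i$ are $I_i^+$-future for $i\le k$, and $\alpha_\infty$ is $V'^+$-future.

Let $\mathbf 1_i$ and $\mathcal G_i$ be the success indicator and the $\sigma$-field of trial $i$. We claim that
$$\bar A_i:=\mathbb E[A_i\mid\mathcal G_i]=\mathbb E[\mathbf 1_i\bar\chi_im_{V'}\mid\mathcal G_i]=\mathbb E[\mathbf 1_i\bar\chi_i\bar m_{I_i}\mid\mathcal G_i].\tag{12}$$
The first equality is Proposition 2(b). For the second, let $\Theta$ be bounded and $\mathcal G_i$-measurable. Then $\bar\chi_i\mathbb E[\Theta\mathbf 1_i\mid\text{path}]$ is $I_i^+$-future. Against this variable we may replace $m_{V'}$ by $m^0$, by induction, and then $m^0$ by $\bar m_{I_i}$, by the Markov property.

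On success, $\Psi$ is $\mathcal G_i$-measurable. Thus $\mathbb E[A_i\Psi]=\mathbb E[\alpha_im^0\Psi]$. By induction, the last term of (3) contributes $\mathbb E[\alpha_\infty m^0\Psi]$. Summing proves (11), and hence (b).

*Domination.* Let $\Psi\ge0$ be $V^+$-future. From (12), Jensen's inequality and the conditional independence of the companions,
$$\mathbb E[|\bar A_i|^p\Psi]\le\mathbb E[\alpha_i|\bar m_{I_i}|^p\Psi]\quad(p=1,2),\qquad\mathbb E[|A_i-\bar A_i|^2\Psi]\le M^{-1}\mathbb E[\alpha_i|m_{V'}|^2\Psi].$$
It follows by induction that
$$\mathbb E[|m_V|^2\Psi]\le\mathbb E[\Gamma_V\Psi],\qquad\mathbb E[|m_V|\Psi]\le\mathbb E[\tilde\Gamma_V\Psi],\tag{13}$$
where $\Gamma_V=|m^0|^2$ and $\tilde\Gamma_V=|m^0|$ if $|V|=h$, and otherwise
$$\Gamma_V=(k+1)\Big\{\sum_i\alpha_i|\bar m_{I_i}|^2+(M^{-1}+\alpha_\infty)\Gamma_{V'}\Big\},$$
$$\tilde\Gamma_V=1+\sum_i\alpha_i|\bar m_{I_i}|+\frac kM\Gamma_{V'}+\alpha_\infty\big(N^{\eta/2}+N^{-\eta/2}\Gamma_{V'}\big).$$
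For the second formula we used $|\sum_i(A_i-\bar A_i)|\le1+k\sum_i|A_i-\bar A_i|^2$ and $|m|\le N^{\eta/2}+N^{-\eta/2}|m|^2$. Both $\Gamma_V$ and $\tilde\Gamma_V$ are functions of $t$ and of the path alone.

*Summation over $t$.* Fix $\theta$ and work outside the exceptional events of Propositions 2 and 3. Let $a$ be a dyadic length with $Ph/2\le a\le|V|$. Consider the times $t\in V$ that lie in a critical node of every dyadic interval containing $t$, contained in $V$ and longer than $a$.

These times meet at most $(P|V|/a)^\zeta$ dyadic intervals of length $a$. To see this, start with $V$ and repeatedly replace each interval longer than $a$ by its critical nodes. The times remain covered, the sum of the $\zeta$th powers of the lengths does not increase by (10), and the final lengths lie in $(a/P,a]$.

At every other time of $\mathbb T\cap V$, some longer window has success probability at least $N^{-\zeta}$. Hence $\alpha_i\le e^{-N^\zeta}$ when $|V_i|=a$. Similarly, taking $a=P|V'|/2$, we have $\alpha_\infty\le e^{-N^\zeta}$ outside at most $CN^\zeta$ of the intervals $V'$. (If $k=0$, there are fewer than $P$ such intervals in all.)

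Let $\Sigma(a)$ be the maximum of $\sum_{t\in\mathbb T\cap V}h\Gamma_V$ over $|V|=a$. Then $\Sigma(h)\le\log^2N$, and
$$\Sigma(|V|)\le N^{3\zeta}\big\{CN^\zeta\log^4N+(N^\eta/M+CN^\zeta)\Sigma(|V'|)\big\}\le N^{5\zeta}\max\{1,\Sigma(|V'|)\}.$$
There are at most $1/\eta$ steps, so
$$\sum_{t\in\mathbb T\cap V}h\Gamma_V\le N^{6\zeta/\eta}=N^{0.6\eta^2}.\tag{14}$$
Using also $|V'|\le N^{-\eta}$, and summing over dyadic $a\in[h,|V|]$, we get
$$\begin{aligned}\sum_{t\in\mathbb T\cap V}h\tilde\Gamma_V\le{}&|V|+C\sum_a\Big(\frac{|V|}a\Big)^\zeta\big(\sqrt{a\log N}+\sqrt h\log^2N\big)+CN^{3\zeta-0.4\eta^2}+CN^{\zeta-\eta/2+0.6\eta^2}\\ \le{}&C\sqrt{|V|\log N}+CN^{-\zeta}.\end{aligned}\tag{15}$$

Now fix $s$. The intervals $V$ used to define $m(t,s)$ partition $[0,h\lfloor s/h\rfloor)$. The partition consists of intervals of a common length comparable to $1/\gamma$, followed by at most one interval of each smaller length. Since $\gamma=\eta\log N$, (14) and (15) give
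$$\sum_V\sum_{t\in\mathbb T\cap V}h\,e^{-\gamma(s-t)}\big(1+\tilde\Gamma_V+N^{-\eta}\Gamma_V\big)\le C.$$

Multiply by $\psi(S_s)$, take expectations and use (13). By their definitions, $\Gamma_V$ and $\tilde\Gamma_V$ have $L_2$ norms at most $N^3$. The exceptional events therefore contribute at most $CN^{3+6-15}$. Then integrate over $\theta$ against $\kappa=(1-\theta)^{-1/2}$.

It remains to treat the incomplete step before $s$. There $m=G_t/\sqrt h$ and $\int\kappa\,dt\le2h$, and $|G_t|\le\log N$ outside a negligible event. Its contribution satisfies the same bound. This proves (c). □

### 3.4. Other estimates

**Proof of Proposition 3.** Fix $I$, and let $\xi$ be the position at $I^+$. Let $u_0<\dots<u_n$ be the points of the grid and of $\mathbb T$ in $[I^-,I^+-h]$. Because of the last increment of $B$, the variable $\xi$ has a positive density $\varrho_i(y)\le N^C$ given $\mathcal F_{u_i}$. For each $y$, this is a martingale in $i$. Put
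$$\Lambda_i=\varrho_{i+1}/\varrho_i,\qquad H_i=1-\mathbb E_{u_i}\sqrt{\Lambda_i}=\tfrac12\mathbb E_{u_i}(\sqrt{\Lambda_i}-1)^2\in[0,1].$$
Since $(1-H)e^H\le1$, the process $\sqrt{\varrho_i(y)}\exp\sum_{i'<i}H_{i'}(y)$ is a supermartingale. Hence
$$\mathbb E\big[e^{\sum_iH_i(\xi)}\mathbf 1_{|\xi|\le N}\big]=\int_{|y|\le N}\mathbb E\big[\varrho_n(y)e^{\sum_iH_i(y)}\big]dy\le N^C.$$
By Markov's inequality and (5), $\sum_iH_i(\xi)\le C\log N$ outside an event of probability $N^{-32}$.

If $t=u_i\in\mathbb T$ with $i<n$, then $u_{i+1}=t^+$. Bayes' formula gives
$$\sqrt h\,\bar m_I=\mathbb E_t[G_t(\Lambda_i(y)-1)]\big|_{y=\xi}.$$
Write $\Lambda-1=2(\sqrt\Lambda-1)+(\sqrt\Lambda-1)^2$, and put $G'=|G_t|\mathbf 1_{|G_t|>\log N}$. As $(\sqrt\Lambda-1)^2\le\Lambda+1$,
$$\sqrt h\,|\bar m_I|\le2\sqrt{2H_i(\xi)}+2H_i(\xi)\log N+\mathbb E[G'\mid\mathcal F_t,\xi]+\mathbb EG'.$$
The mean of $G'$ is negligible, so the last two terms are at most $1/N$ outside a negligible event. For the one time of $\mathbb T$ in the last step of $I$, we have in the same way $\sqrt h|\bar m_I|\le1+\log N$.

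Sum over $t$, apply the Cauchy–Schwarz inequality, and take a union bound over the at most $2N$ intervals $I$. The bound on $G_t$ is a Gaussian tail estimate. □

**Proof of Proposition 2(a).** A ball of radius $r_{j-2}$ contains at most $CN^{2\zeta}$ lattice points of mesh $r_j$. Dynamic programming over these points computes $n(z,y)$, and samples a uniform tuple, at cost $CN^{2\zeta}Q|V|/h$. A run therefore costs at most $CN^{3\zeta}|V|/h$.

Building a record involves a bounded number of listing steps, including nested ones. Each makes at most $CN^{4\zeta}$ runs, and the trial makes at most $CMN^{3\zeta}$ more. □

**Proof of Proposition 2(b).** Let $\mathcal R_j(x,\omega;dc)$ and $\mathcal T_c(x;d\omega)$ be the sub-probability laws of the record and of the transported noise. We show that there is a measure $\mathfrak m_j$, independent of $x$, such that
$$\mathbb P(d\omega)\,\mathcal R_j(x,\omega;dc)=\mathfrak m_j(dc)\,\mathcal T_c(x;d\omega).\tag{16}$$

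This is trivial for $j=0$. Suppose it holds for $j-1$. In a listing step with leaf $I'$, condition on the noise before $I'$ and on the record. By (16), the given noise then has the law of an accepted run. On success, the entries of the list are thus conditionally independent with this law, and the rank of the given noise is uniform and independent of the list. For "none", we assign a uniform rank.

Later listing steps depend on earlier ones only through the points returned. Hence, given all lists and points, the tuple of ranks is uniform on $\{1,\dots,Q\}^k$. The sub-probability law $\mathfrak l_{c'}$ of the lists and points depends only on $y(c')$.

Given $c'$, the noise up to $T_{j-1}$, the lists and the points, consider a pair $(z,a)$ consistent with $(y,u)$. The record construction gives this pair the probability $\mathbb P(\text{entry}=z)\,Q^{-k}$. The transport gives it the probability $\mathbb P(\text{entry}=z)\,2^{-u-1}$. So (16) holds with
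$$\mathfrak m_j=Q^{-k}2^{u+1}\;\mathfrak m_{j-1}(dc')\otimes\mathfrak l_{c'}\otimes\text{(counting measure in $(y,u)$)}.$$

Given all the other noise, the position at $V^+$ and $\tau$ have a joint density equal to a constant times $\mathbf 1\{0<\tau\le e^{-|\Delta'|^2/2h}\}$. Together with (16), this shows that the conditional law of the path, given $c$, $\tau$, $S_{V^+}$ and the remaining noise after $T_J$, is that of a kept run. The runs are independent given these data, and conditioning on the number kept does not change their laws.

The last assertion of (b) is clear from the construction. □

**Proof of Proposition 2(c).** Let $D=N^\vartheta$, where $\vartheta>0$ is used only in this proof. The exponents $C$ in the expressions $D^C$ below do not depend on $\vartheta$, and there are finitely many of them. We choose $\vartheta$ last, so that every $D^C\le R^{1/2}$. In particular, $D^Cr_j\le r_{j-1}$.

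*Regular noises.* A noise on $(t,t']$ is *regular* if, for all $t''\in[t,t']$ and $|x|,|x'|\le N^2$,
$$|\Phi_{t,t''}(0)|\le D,\qquad|\Phi_{t,t''}(x)-\Phi_{t,t''}(x')|\le D(|x-x'|+r_J).$$
Irregularity has negligible probability. Indeed, by (5) and Kolmogorov's criterion on the rescaled ball, the difference is at most $HN^{2\vartheta'}|x-x'|^{1-\vartheta'}$, where $\vartheta'=\vartheta/14$ and $H$ has bounded moments of all orders. Since $r_J\ge N^{-5}$, this is at most $HN^{\vartheta/2}(|x-x'|+r_J)$.

Call the path *regular* if its noise is regular between any two points of the grid or of $\mathbb T$, and every one-step increment of $B$ has norm at most $1$. This fails with negligible probability.

Below we concatenate a bounded number of regular noises and roundings. All states to which regularity is applied then have norm at most $D^CN\le N^2$.

*Comparison.* The starting state enters a record or a transport only through the laws of the entry points. A shift of size $D^C$ changes a Cauchy density by a factor at most $D^C$. Consequently, for two starting states of norm at most $D^CN$ and at distance at most $D^Cr_j$:

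- **(C1)** For the noise of a regular path, the two laws of the record of height $j$ are within a factor $D^C$ of each other.
- **(C2)** If a record of height $j$ stores only regular noises, the two sub-probability laws of its accepted runs, restricted to regular fresh noise, are within a factor $D^C$ of each other.

*Good leaves.* We shall choose exponents $a_0,\dots,a_J$. Given the path, a record $c$ of height $j$ for a leaf $I$ is *useful* if:

1. all noises stored in it, including those in $c'$, are regular;
2. $|y(c)-S_{T_j}|\le D^{a_j}r_j$;
3. for every $t\in(\mathbb T\cap I)\cup\{I^-\}$, with probability at least $R^{-2j-1}$, a run from $(t,S_t)$ is accepted and ends within $D^{a_j}r_j$ of $y(c)$.

The leaf is *$j$-good* if the record built from $S_{I^+}$ is useful with probability at least $D^{-a_j}$ given the path. This is a property of the path. With $a_0=2$, every leaf is $0$-good on a regular path.

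**Lemma 1.** *The exponents $a_j$ can be chosen so that the following holds. Let $v$ be a node of height $j\in\{1,\dots,J\}$. Select $s_0$ of its children and one leaf in each. Outside an event of probability $N^{-32}$, if the path is regular and all selected leaves are $(j-1)$-good, then at least one of them is $j$-good.*

We first finish the proof of the proposition. There are at most $2N$ windows and boundedly many selections in each. Outside an event of probability $N^{-30}$, the path is regular and the lemma applies to every selection.

For $j\le J$, call a node of height $j-1$ critical if it contains a leaf that is $(j-1)$-good but not $j$-good. Call the last child of $V$ critical too. Each node has at most $s_0$ critical children, so by (2),
$$\sum_{w\text{ critical}}(|w|/|V|)^\zeta\le\sum_{j=1}^{J+1}s_0P_{j+1}P_j^{-\zeta}\le1.$$

If $t$ lies outside the critical nodes, its leaf is $J$-good and $T_J<V^+$. With probability at least $D^{-a_J}/2$, the record is useful and $\tau\le\frac12e^{-|\Delta|^2/2h}$.

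For a run as in condition 3, we then have $|\Delta'-\Delta|\le ND^Cr_J\le N^{-2}$. Since $|\Delta|\le1$ and $h\ge1/N$, this run is kept. The number of kept runs is therefore binomial with mean at least $MR$. The trial succeeds with probability at least $D^{-a_J}/4\ge N^{-\zeta}$. □

**Proof of Lemma 1.** Suppose that $a_{j-1}$ has been chosen. Let $w_1,\dots,w_p$ be all the children of $v$, and let $I_i$ be the selected leaf when $w_i$ is selected.

*Step 1: an auxiliary experiment.* Start from $y_0=S_{v^-}$ and perform the listing step on $w_1,\dots,w_p$ with the noises $\omega_1,\dots,\omega_p$ of the path. Prescribe the choice $I_i$ for selected children and "none" for the others. This produces points $y_i$, lists $\mathcal L_i$ and, for selected $i$, records $c_i$. Put
$$z_0=[S_{v^-}],\qquad z_i=[\Phi_{w_i}(z_{i-1},\omega_i)].$$
These lattice points depend on the path alone.

Let $\mathcal H$ be generated by the past before $v$, the noises of unselected children, the noise in each selected child before its leaf, the records $c_i$, and the success of the experiment. On success, the proof of Proposition 2(b) shows the following, given $\mathcal H$. The lists are independent. For selected $i$, the entries of $\mathcal L_i$ are independent with the law $\nu_i$ of an accepted run, preceded by the known noise. The ranks of the $\omega_i$ are uniform, independent, and independent of the lists.

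*Step 2: heavy noises.* Let $n_i(z,y)$ count the tuples from $\mathcal L_{i+1},\dots,\mathcal L_p$ that give an admissible lattice path from $z$ to $y$, relative to $y_i,\dots,y_p$. For fixed lattice points $z,y$, define the *class* of a noise $\omega$ on $w_i$ as
$$\big\lfloor\log_2n_i([\Phi_{w_i}(z,\omega)],y)\big\rfloor.$$
There are at most $C\log N$ classes, counting $-\infty$.

For selected $i$, call $\omega$ *heavy* for $(z,y)$ if, for some $t\in(\mathbb T\cap I_i)\cup\{I_i^-\}$, its class has $\nu_i$-probability less than $1/R$ given the noise before $t$. This conditional law is that of an accepted run of $c_i$ from $(t,\Phi_{w_i^-,t}(y_{i-1},\omega))$.

For each class, stop at the first $t$ at which its conditional probability is below $1/R$. This shows that its heavy members have mass at most $1/R$. The heavy set therefore has $\nu_i$-measure at most $C\log N/R$.

The heavy set does not depend on $\mathcal L_i$, and $Q\ge R^2$. Apply Hoeffding's inequality and a union bound. Outside a negligible event, the proportion of heavy entries of $\mathcal L_i$ is at most $R^{-1/2}$, for all selected $i$ and all $z,y$ within $r_{j-2}$ of $y_{i-1},y_p$ respectively.

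*Step 3: the selected noises are rarely all heavy.* Condition on $\mathcal H$ and on lists with this property, and fix $y$ within $r_{j-2}$ of $y_p$. Reveal the ranks in order. The point $z_{i-1}$ is known before rank $i$ is revealed. Hence, with probability at most $R^{-s_0/2}$, the path $(z_i)$ is admissible and every selected $\omega_i$ is heavy for $(z_{i-1},y)$. There are at most $CN^{2\zeta}$ values of $y$, and $R^{s_0/2}\ge N^{34}$.

Let $\mathcal B$ be the event that the experiment succeeds and one of the following holds:

- some list entry is irregular;
- $(z_i)$ is admissible and every selected $\omega_i$ is heavy for $(z_{i-1},z_p)$.

Each list entry has the same conditional law as the given noise, so the first possibility is negligible. Thus $\mathbb P(\mathcal B)\le N^{-33}$. Outside a set of paths of probability $N^{-32}$,
$$\mathbb P(\mathcal B\mid\text{path})\le N^{-1}.\tag{17}$$

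*Step 4: the experiment often has useful records.* Fix a regular path satisfying (17), on which all selected leaves are $(j-1)$-good. Regularity gives $|z_i-S_{w_i^+}|\le D^Cr_j$ for all $i$.

As long as the preceding records are useful, $|y_{i-1}-S_{w_i^-}|\le D^Cr_{j-1}$. The trajectory $\tilde S$ started from $y_{i-1}$ then stays within $D^Cr_{j-1}$ of $S$ on $w_i$. For selected $i$, (C1) shows that $c_i$ is useful with probability at least $D^{-C}$. In that case, (C2) gives
$$\mathbb P\big(\text{a run of $c_i$ from $(t,\tilde S_t)$ is accepted}\big)\ge D^{-C}R^{-2j+1}\tag{18}$$
for $t\in(\mathbb T\cap I_i)\cup\{I_i^-\}$. In particular, the list is completed with probability at least $1/2$.

With probability at least $D^{-C}$, therefore, the experiment succeeds and all the $c_i$ are useful. On this event $|z_i-y_i|\le D^Cr_{j-1}\le r_{j-2}$, so $(z_i)$ is admissible.

Subtract (17) and use the pigeonhole principle. There is a selected $i$ such that, with probability at least $D^{-C}$, this event occurs, all list entries are regular, and $\omega_i$ is not heavy for $(z_{i-1},z_p)$. Fix an outcome of the steps before $i$ for which the conditional probability is still at least $D^{-C}$. This fixes $y_{i-1}$ and $\tilde S$.

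*Step 5: the leaf $I_i$ is $j$-good.* Compare the rest of the experiment with the actual construction of a record of height $j$ for $I_i$ from $S_{I_i^+}$.

- By (C1), the law of its first component $c'$ dominates $D^{-C}$ times the law of $c_i$.
- Its listing steps make the prescribed choices with probability at least $1/C$. They then have the same law as in the experiment.
- Its entry point equals $z_i$ with probability at least $D^{-C}$.

So, with probability at least $D^{-C}$, it produces a record
$$c=\big(c_i,(\mathcal L_{i'},y_{i'})_{i'>i},z_p,u\big)$$
coming from the event of Step 4, where $u$ is the class of $\omega_i$. Conditions 1 and 2 of usefulness hold if $a_j$ is large enough.

For condition 3, fix $t$. Since $\omega_i$ is not heavy, (18) shows that a run of $c_i$ from $(t,\tilde S_t)$ is accepted with class $u$ with probability at least $D^{-C}R^{-2j}$. Here the noise of a run is completed to a noise $\omega'$ on $w_i$ by the given noise before $t$. Discard the negligible part with irregular fresh noise. By (C2), a run from $(t,S_t)$ produces such an $\omega'$ with probability at least $D^{-C}R^{-2j}$.

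This $\omega'$ is a concatenation of boundedly many regular noises. Hence
$$z'=[\Phi_{w_i}(z_{i-1},\omega')]$$
lies within $D^Cr_j$ of $\Phi_{w_i}(S_{w_i^-},\omega')$, which is the state reached by that run. The transport of $c$ draws the entry point $z'$ with probability at least $D^{-C}$. Since $\omega'$ has class $u$, it then accepts with probability at least $1/2$.

The tuple it chooses leads from $z'$ to $z_p$ through regular noises, so the run ends within $D^Cr_j$ of $z_p=y(c)$. The total probability is at least $D^{-C}R^{-2j}\ge R^{-2j-1}$.

Taking $a_j$ larger than the exponents that have appeared shows that $c$ is useful and $I_i$ is $j$-good. □

## 4. Conclusion

For Lipschitz data and Euler increments that can be simulated, evaluating a GBSDE in fixed dimension costs $O(\varepsilon^{-2-\delta})$ for every $\delta>0$. Degeneracy and a non-smooth dependence on $Z$ do not raise the exponent above that of plain Monte Carlo by any fixed amount.

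The dimension enters through the constants, which our construction makes very large. Their true size remains open, as does the case of a driver that depends on $L$.
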